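# Hard Thresholding Pursuit: Number of Iterations up to the Threshold $\delta_{3s}=2-\sqrt2$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The worst-case number of iterations of Hard Thresholding Pursuit is determined to leading order for every fixed restricted isometry constant $0<\delta_{3s}<2-\sqrt2$. The main result states that, if $\delta_{3s}=2-\sqrt2-\varepsilon$ with $\varepsilon>0$, then all $s$-sparse vectors are recovered from exact measurements in at most $\min\{500s,\ s+10^6/\varepsilon\}$ iterations. The number of iterations per nonzero entry is thus asymptotically at most one, and it stays bounded as $\varepsilon\to0$. If $\delta_{3s}\le(\sqrt7-\sqrt3)/2\approx0.457$, then $s$ iterations suffice. Strictly below their thresholds, both results extend to arbitrary measurement errors. Conversely, almost every real $m\times N$ matrix with $m>s$ and $N\ge2s$ requires at least $s$ iterations for some $s$-sparse vector. For $s\ge3$, examples show that $s$ iterations may be insufficient above $9/17\approx0.529$ and that recovery may fail above $2-\sqrt2\approx0.586$.

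*Key words and phrases:* compressive sensing, uniform sparse recovery, hard thresholding, restricted isometry constants, iteration complexity.

*AMS classification:* 65F10, 65J20, 15A29, 94A12.

## 1 Introduction

We study the recovery of an $s$-sparse vector $x\in\mathbb C^N$ from measurements taken with a matrix $A\in\mathbb C^{m\times N}$. Following Bouchot, Foucart, and Hitczenko [2], we distinguish two situations:

- the idealized one, where $y=Ax$ and $x$ is to be found exactly;
- the realistic one, where $y=Ax+e$ and $x$ is to be found up to a multiple of $\|e\|_2$.

Foucart's hard thresholding pursuit (HTP) algorithm [4] starts from $x^0=0$ and $S^0=\emptyset$, and repeats the steps

$$
\begin{aligned}
(\mathrm{HTP}_1)\quad &S^{n+1}:=\text{index set of $s$ largest absolute entries of } x^n+A^*(y-Ax^n),\\
(\mathrm{HTP}_2)\quad &x^{n+1}:=\operatorname{argmin}\{\|y-Az\|_2:\ \operatorname{supp}(z)\subseteq S^{n+1}\}.
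\end{aligned}
$$

Ties are resolved in favor of smaller indices. Guarantees are expressed through the restricted isometry constant $\delta_k$, which is the largest value of $\|A_T^*A_T-I\|_{2\to2}$ over sets $T$ of at most $k$ indices.

Convergence was proved in [4] for $\delta_{3s}<1/\sqrt3$. This is the widest published range that we know of, see also the discussion in [13]. The main theorem of [2] bounds the number of iterations in the idealized situation by

$$
c\,s,\qquad c=1+\frac{\ln 4}{\ln(1/\rho_{3s}^2)},\qquad \rho_{3s}^2=\frac{2\delta_{3s}^2}{1-\delta_{3s}^2}. \tag{1}
$$

It is stated for $\delta_{3s}\le1/\sqrt5$, where $c\le3$. The constant $c$ exceeds one, and it blows up as $\delta_{3s}\to1/\sqrt3$. The robust version in [2] assumes that $\delta_{3s}\le1/3$ and that $\|e\|_2$ is small relative to the least nonzero entry of $x$. Shen and Li [12] later obtained bounds of order $s\kappa\ln\kappa$ in terms of a condition number $\kappa$. Linear bounds are also known for CoSaMP and subspace pursuit [3, 9, 11]. Recovery in $s$ iterations is known when the coherence is below $1/(3s)$ [8], a much stronger requirement.

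This paper makes the hypothesis and the leading constant optimal simultaneously. For $\varepsilon:=2-\sqrt2-\delta_{3s}>0$, Theorem 8 replaces (1) by

$$
\min\{500\,s,\ s+10^6/\varepsilon\}.
$$

The second term has leading constant one. The first term does not deteriorate at the threshold. Theorem 9 is a version for arbitrary $e$, and it also compares intermediate iterates with best $k$-term approximations.

These numerical constants are large, so Theorem 8 is mainly of interest for large $s$ or near the threshold. Smaller restricted isometry constants allow better estimates. Theorem 11 gives recovery in $s$ iterations when $\delta_{3s}\le(\sqrt7-\sqrt3)/2$, a weaker hypothesis than $\delta_{3s}\le1/\sqrt5$. Remark 12 improves (1) for every $s$ and every $0<\delta_{3s}<1/\sqrt3$.

Section 5 contains lower bounds. The experiments of [2] suggested that a multiple of $\ln(s)$ iterations might suffice for all $s$-sparse vectors. Proposition 13 disproves this for almost every real matrix with $m>s$ and $N\ge2s$. Proposition 15 shows, for $s\ge3$, that $2-\sqrt2$ cannot be increased and that Theorem 8 needs an additive term.

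The upper bounds rest on three ingredients. The first is a potential that combines the residual with the energy of the missed entries. The second is a rigidity property: two iterations lower this potential by a fixed fraction of a largest squared missed entry, however small $\varepsilon$ is. The third is a counting lemma that gains one index per iteration even for contraction factors somewhat above $1/2$.

The upper bounds hold for any tie-breaking rule. In Sections 2–4 we may therefore assume that $|x_1|\ge\dots\ge|x_N|$, and we use the following notation:

- $S=\{1,\dots,s\}$, and $z_T$ is the vector equal to $z$ on $T$ and to zero on the complement $\overline T$;
- $w_j=|x_j|^2$, $w_0=\infty$, and $w(U)=\sum_{j\in U}w_j$;
- $t_k=\sum_{j>k}w_j$, so that $\sigma_k(x)=\sqrt{t_k}$ is the error of best $k$-term approximation;
- $U_n=S\setminus S^n$ is the set of missed indices, and $a_n=w(U_n)$;
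- $d=2-\sqrt2$, $L=1+d$, $\mu=2/d=2+\sqrt2$, and $\theta=d^2/(1-d^2)\in(0.522,0.523)$.

## 2 Preliminary Results

Throughout this section, $x$ is $s$-sparse, $y=Ax+e$, $\delta:=\delta_{3s}<d$, and $\varepsilon:=d-\delta$. For $n\ge0$, we set

$$
h^n=x-x^n,\qquad g^n=A^*(y-Ax^n),\qquad v^n=x^n+g^n,
$$

$$
W_n=S\cup S^n\cup S^{n+1},\qquad p^n=(v^n-x)_{W_n},\qquad \tau_n=\min_{j\in S^{n+1}}|v^n_j|.
$$

We fix a tolerance $E\ge4\|e\|_2/\varepsilon$. An integer $n\ge0$ is called *active* if $\|h^n\|_2>E$. The first inactive integer is denoted by $\bar n$, with $\bar n=\infty$ if there is none.

### 2.1 Refinements of known arguments

The normal equations say that $g^n$ vanishes on $S^n$. Hence $p^n=-h^n$ on $S^n$, and

$$
\|h^n\|_2^2=a_n+\|p^n_{S^n}\|_2^2. \tag{2}
$$

Moreover, $p^n=((A^*A-I)h^n+A^*e)_{W_n}$, where $W_n$ contains the support of $h^n$ and has at most $3s$ elements. Therefore

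$$
\|p^n\|_2\le\delta\|h^n\|_2+2\|e\|_2\le(d-\varepsilon/2)\max\{\|h^n\|_2,E\}. \tag{3}
$$

The first lemma follows the argument of [4], expressed through the missed energy as in [3]. It retains an extra term for the indices that are missed twice in a row.

**Lemma 1.** Suppose that $\|p^n\|_2\le\delta'\|h^n\|_2$ with $0\le\delta'<1$, and let $\theta'=\delta'^2/(1-\delta'^2)$. Then

$$
\|p^n\|_2^2+\theta'\|p^n_{U_n}\|_2^2\le\theta'a_n, \tag{4}
$$

$$
a_{n+1}+\frac{\theta'}{2+\theta'}\,w(U_n\cap U_{n+1})\le2\theta'a_n. \tag{5}
$$

In particular, both inequalities hold with $\theta'=\theta$ when $n$ is active.

*Proof.* Write $p=p^n$. Since $S^n$ and $U_n$ are disjoint, (2) gives
$$\|p\|_2^2\le\delta'^2\big(a_n+\|p\|_2^2-\|p_{U_n}\|_2^2\big),$$
which rearranges to (4).

The sets $U_{n+1}$ and $S^{n+1}\setminus S$ have the same size, so we can pair their elements. If $j\in U_{n+1}$ is paired with $i$, then $|v^n_j|\le|v^n_i|=|p_i|$, and so $|x_j|\le|p_j|+|p_i|$. The Cauchy–Schwarz inequality yields both

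$$
w_j\le2(|p_j|^2+|p_i|^2)
\quad\text{and}\quad
\Big(1+\frac{\theta'}{2+\theta'}\Big)w_j\le2\big((1+\theta')|p_j|^2+|p_i|^2\big).
$$

We use the first bound for $j\notin U_n$ and the second for $j\in U_n$. Summing and applying (4) gives (5). The last assertion follows from (3). $\square$

### 2.2 A potential and its rigidity

Our potential is

$$
\Phi_n:=\frac1L\|y-Ax^n\|_2^2+\sqrt2\,a_n .
$$

To study it, we introduce $u^n:=x^n+g^n_{W_n}/L$. This vector equals $v^n$ on $S^n$ and $v^n/L$ on $W_n\setminus S^n$.

The *type* of $j\in W_n$ at step $n$ is the triple of digits indicating whether $j$ belongs to $S$, $S^n$, and $S^{n+1}$, in this order. With $u=u^n$ and $\tau=\tau_n$, we define numbers $\psi^n_j$ by the following table.

$$
\begin{array}{c|l|l}
\text{type}&\psi_j^n&\text{consequence of }(\mathrm{HTP}_1)\\ \hline
111&\mu|x_j-u_j|^2&|u_j|\ge\tau\\
101&(2+2\sqrt2)\,|x_j-u_j/d|^2&|u_j|\ge\tau/L\\
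110&2|x_j-u_j/d|^2+\mu(\tau^2-|u_j|^2)&|u_j|\le\tau\\
100&\mu|x_j-(1+\sqrt2)u_j|^2+\mu(\tau^2-2|u_j|^2)&|u_j|\le\tau/L\\
011&\mu(|u_j|^2-\tau^2)&|u_j|\ge\tau\\
001&(7+5\sqrt2)|u_j|^2-\mu\tau^2&|u_j|\ge\tau/L\\
010&(\mu-1)|u_j|^2&|u_j|\le\tau
\end{array}
$$

Since $\mu(1-2/L^2)>2/3$ and $(7+5\sqrt2)/L^2-\mu>2$, all the $\psi_j^n$ are nonnegative, and

$$
\psi^n_j\ge\tfrac23\tau_n^2\qquad\text{for the types 100 and 001.} \tag{6}
$$

The next proof starts from the quadratic majorization used for iterative hard thresholding [1]. A related splitting of indices by membership appears in [7].

**Lemma 2.** With $c_0:=\mu(1+2\sqrt2)/L^2\in(5.19,5.2)$, every $n\ge0$ satisfies

$$
\Phi_n-\Phi_{n+1}\ \ge\ c_0\big(d^2\|h^n\|_2^2-\|p^n\|_2^2\big)+\frac14\|x^{n+1}-u^n_{S^{n+1}}\|_2^2+\sum_{j\in W_n}\psi^n_j. \tag{7}
$$

*Proof.* We write $T=S^n$, $T'=S^{n+1}$, $W=W_n$, and $g=g^n_W$, and we drop the index $n$ from $h,p,u,\tau$. Note that $g=h+p=Lu_{W\setminus T}$.

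The vector $z=u_{T'}-x^n$ is supported in $W$ and satisfies $z-g/L=-u_{W\setminus T'}$. Hence

$$
\begin{aligned}
\|y-Au_{T'}\|_2^2&\le\|y-Ax^n\|_2^2-2\operatorname{Re}\langle g,z\rangle+L\|z\|_2^2\\
&=\|y-Ax^n\|_2^2+L\|u_{W\setminus T'}\|_2^2-L\|u_{W\setminus T}\|_2^2 .
\end{aligned}
$$

By the orthogonality in $(\mathrm{HTP}_2)$, the left-hand side equals
$$\|y-Ax^{n+1}\|_2^2+\|A(x^{n+1}-u_{T'})\|_2^2.$$
Since $(1-d)/L>1/4$, we obtain

$$
\Phi_n-\Phi_{n+1}\ge\frac14\|x^{n+1}-u_{T'}\|_2^2+\sum_{j\in W}(\mathbf 1_{T'}-\mathbf 1_T)(j)\,\big(|u_j|^2+\sqrt2|x_j|^2\big). \tag{8}
$$

Now let $q:=x-u=(dh-p)/L$. The identity $2\sqrt2-d=(1+2\sqrt2)d$ gives

$$
\begin{aligned}
D&:=2\sqrt2\mu\operatorname{Re}\langle q,u_{W\setminus T}\rangle-\mu\|q\|_2^2\\
&=\frac{\mu}{L^2}\operatorname{Re}\big\langle dh-p,\ (2\sqrt2-d)h+(1+2\sqrt2)p\big\rangle
=c_0\big(d^2\|h\|_2^2-\|p\|_2^2\big).
\end{aligned}
$$

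Expanding the squares in the table, with $x_j=0$ off $S$, shows that for each of the seven types

$$
\begin{aligned}
\psi^n_j={}&(\mathbf 1_{T'}-\mathbf 1_T)(j)\big(|u_j|^2+\sqrt2|x_j|^2\big)+\mu|q_j|^2\\
&-2\sqrt2\mu\,\mathbf 1_{\overline T}(j)\operatorname{Re}(q_j\overline{u_j})+\mu\tau^2(\mathbf 1_S-\mathbf 1_{T'})(j).
\end{aligned}
$$

The last terms sum to zero over $W$, because $|S|=|T'|$. Thus the sum in (8) equals $D+\sum_j\psi_j^n$, which proves (7). $\square$

**Corollary 3.** If $n$ is active, then

$$
0<\sqrt2\,a_n\le\Phi_n\le3a_n,\qquad \|h^n\|_2^2\le1.1\,\Phi_n,\qquad \Phi_{n+1}\le\Big(1-\frac{3\varepsilon}4\Big)\Phi_n. \tag{9}
$$

Moreover, $\|h^n\|_2\le5E/2$ for all $n\ge\bar n$.

*Proof.* Let $n$ be active. By (2) and (4),
$$0<\|h^n\|_2^2\le(1+\theta)a_n\le1.1\,\Phi_n.$$
It follows that $\|e\|_2\le d\|h^n\|_2/4\le\sqrt{a_n}/5$. By the minimality of $x^n$,

$$
\|y-Ax^n\|_2\le\|Ax_{U_n}+e\|_2\le\tfrac65\sqrt{La_n},
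$$

and so $\Phi_n\le3a_n$. By (3) and $\varepsilon\le d$, the first term on the right of (7) is at least

$$
c_0\big(d\varepsilon-\varepsilon^2/4\big)\|h^n\|_2^2\ge\tfrac34c_0d\,\varepsilon a_n\ge\tfrac94\varepsilon a_n\ge\tfrac34\varepsilon\Phi_n .
$$

This proves (9).

If $n$ is inactive, then $a_n\le E^2$ and $\|y-Ax^n\|_2=\|Ah^n+e\|_2\le\frac65\sqrt L\,E$, so $\Phi_n\le3E^2$. Then (3) and (7) give
$$\Phi_{n+1}\le(3+c_0d^2)E^2\le5E^2.$$
The potential decreases at active steps, so $\Phi_n\le5E^2$ for all $n\ge\bar n$. Each such $n$ is either inactive or satisfies $\|h^n\|_2^2\le5.5E^2$. $\square$

The rate in (9) degenerates as $\varepsilon\to0$. The next lemma provides a decrease that does not. It uses the fact that the index set cannot return to its value of two steps earlier.

**Lemma 4.** If $n$ and $n+1$ are active, then there is $r\in\{n,n+1\}$ such that

$$
w_j\le81\,(\Phi_n-\Phi_{n+2})\qquad\text{for all }j\in U_{r+1}.
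$$

*Proof.* Let $\Delta=\Phi_n-\Phi_{n+2}$. At steps $n$ and $n+1$, all terms on the right of (7) are nonnegative, and their total is at most $\Delta$. We first show that

$$
\tau_r\le3L\sqrt\Delta\qquad\text{for some }r\in\{n,n+1\}. \tag{10}
$$

The potential is determined by the index set, and $\Delta>0$ by (9). Hence $S^{n+2}\ne S^n$, and we can pick $j\in S^{n+2}\setminus S^n$.

If $j\notin S$, then $j$ has type 001 at one of the two steps. If $j\in S\setminus S^{n+1}$, then $j$ has type 100 at step $n$. In both cases, (10) follows from (6).

In the remaining case, $j$ has type 101 at step $n$ and type 111 at step $n+1$. Since $u_j^{n+1}=x_j^{n+1}$, we have

$$
(2+2\sqrt2)\,|u^n_j/d-x_j|^2+\mu|x_j-x_j^{n+1}|^2+\tfrac14|x_j^{n+1}-u_j^n|^2\le\Delta .
$$

The reciprocals of the three coefficients sum to $9/2$, and $1/d-1=1/\sqrt2$. By the Cauchy–Schwarz inequality,

$$
|u_j^n|/\sqrt2=|u_j^n/d-u_j^n|\le\sqrt{9\Delta/2}.
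$$

Thus $\tau_n\le L|u_j^n|\le3L\sqrt\Delta$, and (10) is proved.

Every $j\in U_{r+1}$ has type 110 or 100 at step $r$. The table gives, respectively,

$$
|x_j|\le\frac{\tau_r}d+\sqrt{\frac\Delta2}
\qquad\text{or}\qquad
|x_j|\le\frac{(1+\sqrt2)\tau_r}L+\sqrt{\frac\Delta\mu}.
$$

By (10), both bounds are at most $9\sqrt\Delta$. $\square$

**Corollary 5.** Let $0\le\ell\le k\le s$, and suppose that $\Phi_{n_0}\le3t_\ell$. Then $\Phi_n\le3t_k$ whenever $n_0+500(k-\ell)\le n<\bar n$.

*Proof.* Fix $i\in S$, and consider the integers $n<\bar n$ with $3t_i<\Phi_n\le3t_{i-1}$. They are consecutive, since the potential decreases.

Suppose that $n$ and $n+2$ are among them, and take $r$ from Lemma 4. Then $3a_{r+1}\ge\Phi_{r+1}>3t_i$, so $U_{r+1}$ contains an index $j\le i$. Consequently $\Phi_n-\Phi_{n+2}\ge w_i/81$. The interval $(3t_i,3t_{i-1}]$ has length $3w_i$, so it accommodates fewer than $243$ successive double steps. There are therefore at most $486$ such integers.

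If the conclusion failed, more than $500(k-\ell)$ of the values $\Phi_{n_0},\dots,\Phi_n$ would lie in $(3t_k,3t_\ell]$. This is a union of $k-\ell$ intervals of the above form, a contradiction. $\square$

### 2.3 Gaining one index per iteration

Given $\alpha\in(0,1/2]$, let $\beta=\alpha/(1-\alpha)\le1$. For $0\le k\le s$, we call a set $U\subseteq S$ *$k$-light* if

$$
w(U)\le\beta t_k\qquad\text{or}\qquad w(U)<w_k .
$$

The second alternative forces $U\subseteq\{k+1,\dots,s\}$. So a $k$-light set always satisfies $w(U)\le t_k$. Every subset of $S$ is $0$-light.

**Lemma 6.** Let $0\le\lambda\le\rho$ and $\gamma\ge0$ satisfy

$$
\rho\beta+\gamma\le\alpha,\qquad \rho+\gamma\le\alpha(1+\lambda). \tag{11}
$$

Let $k<s$, let $U$ be $k$-light, and let $U'\subseteq S$ obey

$$
w(U')+\lambda\,w(U\cap U')\le\rho\,w(U)+\gamma t_k . \tag{12}
$$

Then $U'$ is $(k+1)$-light.

*Proof.* We claim that $w(U')\le\alpha t_k$. If $w(U)\le\beta t_k$, this is immediate from (11) and (12). Otherwise $\beta t_k<w(U)<w_k$, and

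$$
w(U')\le(\rho+\gamma/\beta)\,w(U)\le(\alpha/\beta)\,w(U)<w_k .
$$

Both sets then lie in $\{k+1,\dots,s\}$, so $w(U\cap U')\ge w(U)+w(U')-t_k$. Substituting in (12) gives

$$
(1+\lambda)w(U')\le(\rho-\lambda)w(U)+(\lambda+\gamma)t_k\le(\rho+\gamma)t_k ,
$$

and the claim follows from (11).

If $w_{k+1}>\alpha t_k$, the claim gives $w(U')<w_{k+1}$. If not, then $t_{k+1}\ge(1-\alpha)t_k$, and the claim gives $w(U')\le\beta t_{k+1}$. $\square$

The case $\rho=\alpha=1/2$, $\lambda=\gamma=0$ recovers a known fact: a sequence of positive subset sums of $s$ nonnegative numbers that at least halves at each step has at most $s$ terms. Such sequences arise in the analysis of the discrete Newton method [6, 10]. Here the relevant factor $\theta$ exceeds $1/2$, and the overlap term is what makes the argument work.

**Lemma 7.** Take $\alpha=2/5$, so that $\beta=2/3$, and let $K=\lceil8/\varepsilon\rceil$. Suppose that $n\le s-200K$, that $n+K<\bar n$, and that $U_n$ is $n$-light. Then $U_{n+1}$ is $(n+1)$-light or $U_{n+K}$ is $(n+K)$-light.

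*Proof.* Write $t=t_n$, so that $0<a_n\le t$.

*Case 1: $t_{n+K}>t/100$.* By (9),

$$
a_{n+K}\le\frac{\Phi_{n+K}}{\sqrt2}\le\frac{3\exp(-6)}{\sqrt2}\,t\le\frac{300\exp(-6)}{\sqrt2}\,t_{n+K}\le\frac23\,t_{n+K}.
$$

Hence $U_{n+K}$ is $(n+K)$-light.

*Case 2: $t_{n+K}\le t/100$.* Consider the disjoint subsets of $W_n$ given by

$$
B=U_{n+1}\cap\{1,\dots,n+K\},\qquad R=S^{n+1}\setminus\{1,\dots,n+K\}.
$$

We have $|R|\ge s-n-K\ge199K$. Each index $j\le n$ satisfies
$$w_j\ge w_{n+1}\ge(t-t_{n+K})/K\ge0.99\,t/K,$$
while $a_{n+1}\le2\theta t\le1.05\,t$ by (5). So $U_{n+1}$ contains at most $1.1K$ such indices, and $|B|\le2.1K$. Therefore

$$
\zeta:=(1+\theta)\,|B|/|R|\le1/50 .
$$

Write $p=p^n$ and $v=v^n$, and define a norm by $\|z\|_*^2=\|z\|_2^2+\theta\|z_{U_n}\|_2^2$. By $(\mathrm{HTP}_1)$, no entry of $v$ on $B$ is larger in modulus than an entry of $v$ on $R$. Hence

$$
\|v_B\|_*\le\sqrt\zeta\,\|v_R\|_2\le\sqrt\zeta\,\|p_R\|_2+\sqrt\zeta\,\sqrt{t_{n+K}} .
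$$

Since $x_B=v_B-p_B$, the Cauchy–Schwarz inequality and (4) give

$$
\|x_B\|_*^2\le(1+2\zeta)\big(\|p_B\|_*^2+\|p_R\|_2^2+t_{n+K}\big)\le1.04\,\big(\theta a_n+t/100\big).
$$

We also have $\|x_{U_{n+1}\setminus B}\|_*^2\le(1+\theta)t/100$. Adding the two bounds and using $a_n\le t$ yields

$$
a_{n+1}+\theta\,w(U_n\cap U_{n+1})=\|x_{U_{n+1}}\|_*^2\le\theta a_n+t/20 .
$$

This is (12) with $\rho=\lambda=\theta$ and $\gamma=1/20$. The conditions (11) read $2\theta/3+1/20\le2/5$ and $\theta+1/20\le2(1+\theta)/5$, and both hold since $\theta<0.523$. By Lemma 6, $U_{n+1}$ is $(n+1)$-light. $\square$

## 3 Uniform Recovery up to the Threshold

We first state the main result in the idealized situation.

**Theorem 8.** Suppose that $A\in\mathbb C^{m\times N}$ satisfies

$$
\delta_{3s}<2-\sqrt2,
$$

and let $\varepsilon=2-\sqrt2-\delta_{3s}$. Then (HTP) recovers every $s$-sparse $x\in\mathbb C^N$ from $y=Ax$ in a number $\bar n$ of iterations with

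$$
\bar n\le\min\Big\{500\,s,\ s+\frac{10^6}{\varepsilon}\Big\}.
$$

This is the case $e=0$, $k=s$ of the next theorem, which places no restriction on the measurement error.

**Theorem 9.** Let $A$ and $\varepsilon$ be as in Theorem 8, let $x\in\mathbb C^N$ be $s$-sparse, and let $y=Ax+e$ with $e\in\mathbb C^m$. For every $k\in\{0,\dots,s\}$, the iterates of (HTP) satisfy

$$
\|x-x^n\|_2\le\max\Big\{2\sigma_k(x),\ \frac{10}{\varepsilon}\|e\|_2\Big\}
\qquad\text{for all }n\ge\min\big\{500k,\ k+\lfloor10^6/\varepsilon\rfloor\big\}.
$$

*Proof.* Take $E=4\|e\|_2/\varepsilon$. If $n\ge\bar n$, the estimate follows from Corollary 3. So assume that $n<\bar n$, and note that $k\le n$.

With $\alpha$ and $K$ as in Lemma 7, let $\ell$ be the largest integer in $\{0,\dots,k\}$ such that $U_\ell$ is $\ell$-light. It exists because $U_0$ is $0$-light. If $\ell\le k-200K$, Lemma 7 would contradict its maximality. Hence $k-\ell<200K$. Since $K\le9/\varepsilon$, we get

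$$
\ell+500(k-\ell)\le\min\{500k,\ k+10^5K\}\le n .
$$

Moreover, $\Phi_\ell\le3a_\ell\le3t_\ell$. Corollary 5 with $n_0=\ell$ gives $\Phi_n\le3t_k$. By (9),
$$\|x-x^n\|_2^2\le3.3\,t_k\le4\sigma_k(x)^2. \qquad\square$$

**Remark 10.** If $10\|e\|_2/\varepsilon<|x_s|$, the estimate with $k=s$ forces $S^n=S$. The error then improves to $\|e\|_2/\sqrt{1-\delta_s}$. If $x$ is not exactly sparse, Theorem 9 applies to $x_S$ with the measurement error $Ax_{\overline S}+e$.

## 4 Uniform Recovery in $s$ Iterations

For smaller restricted isometry constants, Lemma 6 applies at every step and the additive term disappears.

**Theorem 11.** Suppose that $A\in\mathbb C^{m\times N}$ satisfies

$$
\delta_{3s}\le d_1:=\frac{\sqrt7-\sqrt3}2 .
$$

Then (HTP) recovers every $s$-sparse $x\in\mathbb C^N$ from $y=Ax$ in at most $s$ iterations. If $\delta_{3s}<d_1$ and $y=Ax+e$, then

$$
\|x-x^n\|_2\le\max\Big\{2\sigma_k(x),\ \frac{10\,\|e\|_2}{d_1-\delta_{3s}}\Big\}\qquad\text{for all }0\le k\le s\text{ and }n\ge k .
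$$

*Proof.* Take $E=0$ if $e=0$, and $E=4\|e\|_2/(d_1-\delta_{3s})$ otherwise. By the first inequality in (3), every active $n$ satisfies $\|p^n\|_2\le d_1\|h^n\|_2$. So (5) holds at active steps with

$$
\theta'=\frac{d_1^2}{1-d_1^2}=\frac{\sqrt{21}-3}6,\qquad\text{which satisfies }3\theta'^2+3\theta'=1 .
$$

This is (12) with $\rho=2\theta'$, $\lambda=\theta'/(2+\theta')$, and $\gamma=0$. Choose $\alpha=1-2\theta'\in(0,1/2)$. Then $\rho\beta=\alpha$, and the second condition in (11) reduces to $3\theta'^2+3\theta'\le1$.

If $k\le n<\bar n$, Lemma 6 shows by induction that $U_k$ is $k$-light. Thus $\Phi_n\le\Phi_k\le3t_k$, and (9) gives $\|h^n\|_2\le2\sigma_k(x)$. If $n\ge\bar n$, Corollary 3 gives $\|h^n\|_2\le5E/2$. Both assertions follow. $\square$

**Remark 12.** Let $e=0$ and $0<\delta_{3s}<1/\sqrt3$. Inequality (5) with $\delta'=\delta_{3s}$ gives $a_{n+1}\le\rho_{3s}^2a_n$. So $a_n$ is at least halved every
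$$J=\left\lceil\frac{\ln2}{\ln(1/\rho_{3s}^2)}\right\rceil$$
iterations. Applying Lemma 6 to $U_0,U_J,U_{2J},\dots$ with $\rho=\alpha=1/2$ and $\lambda=\gamma=0$ shows that $Js$ iterations suffice. This is always smaller than (1). For instance, $2s$ iterations suffice when $\delta_{3s}\le1/2$.

## 5 Lower Bounds

In this section $e=0$, all matrices are real, and the entries of $x$ are no longer assumed to be ordered. We keep the notation $v^n=x^n+A^*(y-Ax^n)$. The first result shows that the leading term $s$ cannot be lowered, even for typical matrices.

**Proposition 13.** Let $m>s$ and $N\ge2s$. For Lebesgue-almost every $A\in\mathbb R^{m\times N}$, there is an $s$-sparse $x$ such that (HTP) with $y=Ax$ gives $x^n\ne x$ for all $n<s$.

*Proof.* For almost every $A$, any $s$ columns are linearly independent. For $T$ empty or of size $s$, define the linear map $M_Tx=z+A^*A(x-z)$, where $z$ minimizes $\|A(x-z)\|_2$ among vectors supported in $T$. Thus $v^n=M_{S^n}x$.

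Call a vector *untied* if its entries have pairwise distinct moduli. We claim that, for almost every $A$, the vector $M_T\mathbf 1_{\{j\}}$ is untied for all such $T$ and all $j\notin T$. Differences of squares of its entries are rational functions of $A$, so one example for each pair $(T,j)$ suffices. Take the columns $A_i$, $i\in T$, orthonormal, and take a unit vector $b$ orthogonal to them. Set $A_j=b+\sum_{i\in T}c_iA_i$, and $A_i=c_ib$ for $i\notin T\cup\{j\}$. Then $M_T\mathbf 1_{\{j\}}$ has the entry $1$ at $j$ and the arbitrary entries $c_i$ elsewhere. This proves the claim.

Fix such an $A$. For $k=1,\dots,s$, we construct $x$ with $k$ nonzero entries such that $v^0,\dots,v^{k-1}$ are untied and $\operatorname{supp}(x)\not\subseteq S^{k-1}$. The algorithm always runs with parameter $s$. For $k=1$, take $x=\mathbf 1_{\{1\}}$.

Given $x$ for some $k<s$, choose $j\notin\operatorname{supp}(x)\cup S^k$, which is possible since $N\ge2s$. Replace $x$ by $x+\eta\mathbf 1_{\{j\}}$. For small $\eta\ne0$, the vectors $v^0,\dots,v^{k-1}$ remain untied and the sets $S^1,\dots,S^k$ are unchanged. The new $v^k$ is $M_{S^k}x+\eta M_{S^k}\mathbf 1_{\{j\}}$, which is untied for all but finitely many $\eta$. Since $j\notin S^k$, the induction step is complete.

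For $k=s$, we obtain $x^{s-1}\ne x$. As $x^n=x$ implies $x^{n+1}=x$, no earlier iterate equals $x$ either. $\square$

Suppose that $A$ has independent $\mathcal N(0,1/m)$ entries, with $N\ge2s$ and $m\ge Cs\ln(eN/s)$ for a large absolute constant $C$. Then $\delta_{3s}\le d_1$ with probability at least $1-2\exp(-c'm)$, where $c'>0$ is absolute [5, Chapter 9]. By Theorem 11 and Proposition 13, the worst-case number of iterations is *exactly* $s$ with at least this probability. Taking $m$ larger shows that no positive bound on $\delta_{3s}$ guarantees fewer than $s$ iterations.

The remaining examples use a device that prescribes the initial index set, at the cost of one more nonzero entry and one more iteration.

**Lemma 14.** Let $A$ have $N\ge s$ columns and satisfy $\|A^*A-I\|_{2\to2}<\delta<1$. Let $x$ be $s$-sparse and let $|T^0|\le s$. Denote by $T^1,T^2,\dots$ the index sets produced by (HTP) for $y=Ax$ when it starts from the least-squares solution on $T^0$.

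Then there are a matrix $A'$ with $\|A'^*A'-I\|_{2\to2}<\delta$ and an $(s+1)$-sparse vector $x'$ with the following property. The sets $S^n$ produced by (HTP) with parameter $s+1$, data $A'x'$, and initial vector $0$ satisfy

$$
\operatorname{supp}(x')\subseteq S^{n+1}\iff\operatorname{supp}(x)\subseteq T^n\qquad(n\ge1).
$$

*Proof.* First append $s-|T^0|$ orthonormal columns orthogonal to the existing ones, extend $x$ by zeros, and add the new indices to $T^0$. The starting vector is unchanged. All the $v^n$ vanish at the new indices, which come last and are never selected again. We may thus assume that $|T^0|=s$.

Add an index $0$ with a unit column $A_0$ orthogonal to all others, and replace $A_j$ by $A_j+\eta A_0$ for $j\in T^0$. For small $\eta>0$, the resulting matrix $A'$ satisfies the norm condition. Let $x'=(M,x)$. As $M\to\infty$,
$$A'^*A'x'=M(\mathbf 1_{\{0\}}+\eta\mathbf 1_{T^0})+O(1),$$
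so $S^1=\{0\}\cup T^0$ for large $M$. For any $z'=(z_0,z)$,

$$
\|A'(x'-z')\|_2^2=\|A(x-z)\|_2^2+\Big|M-z_0+\eta\sum_{j\in T^0}(x_j-z_j)\Big|^2 .
$$

Hence least squares on any set $\{0\}\cup T$ returns the original solution on $T$, the original residual, and $z_0=M+O(1)$. The vector to be thresholded is therefore unchanged away from the index $0$. There are finitely many sets $T$, so the index $0$ is always selected when $M$ is large. By induction, $S^{n+1}=\{0\}\cup T^n$. $\square$

**Proposition 15.** Let $s\ge3$.

1. For every $\delta>9/17$, there are a matrix with $\delta_{3s}<\delta$ and an $s$-sparse vector that (HTP) does not recover in $s$ iterations.
2. For every $\delta>2-\sqrt2$, there are a matrix with $\delta_{3s}<\delta$ and an $s$-sparse vector that (HTP) never recovers.

*Proof.* We may assume that $\delta<1$. For $b\in\mathbb R^3$, set $\delta'=\|b\|_2^2/(\|b\|_2^2+2)$, and choose $A\in\mathbb R^{3\times3}$ with

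$$
A^*A=(1+\delta')(I+bb^*)^{-1}.
$$

The eigenvalues of this matrix are $1\pm\delta'$. For $T\subseteq\{1,2,3\}$, let

$$
\omega=\frac{\langle b_{\overline T},x_{\overline T}\rangle}{1+\|b_{\overline T}\|_2^2},\qquad z=(x-\omega b)_T,\qquad r=(x-\omega b)_{\overline T}.
$$

Then $\langle b,r\rangle=\omega$, so $x-z=(I+bb^*)r$ and $A^*A(x-z)=(1+\delta')r$. This vanishes on $T$. Hence $z$ is the least-squares solution on $T$, and the next vector to be thresholded is $z+(1+\delta')r$. We run (HTP) with parameter $2$.

For the first assertion, take $b=(1,\frac12,1)$, so that $\delta'=9/17$. Take $x=(11,8,0)$ and $T^0=\{3\}$. The first two vectors to be thresholded are

$$
\tfrac1{51}(338,\,364,\,-340)\qquad\text{and}\qquad\big(\tfrac{143}{17},\,\tfrac{21}4,\,-\tfrac{11}2\big).
$$

So $T^1=\{2,3\}$ and $T^2=\{1,3\}\not\supseteq\operatorname{supp}(x)$. Lemma 14 yields a $3$-sparse vector that is not recovered in $3$ iterations from zero. Each further application, with $T^0=\emptyset$, raises both numbers by one.

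For the second assertion, take $b=(c,c,\sqrt2c)$ with $c^2>1/\sqrt2$. As $c^2$ decreases to $1/\sqrt2$, the number $\delta'$ decreases to $2-\sqrt2$, so we can arrange that $\delta'<\delta$. Take $x=(1,1,0)$ and $T^0=\{2,3\}$. The vector to be thresholded is

$$
\frac1{1+c^2}\big(1+\delta',\ 1,\ -\sqrt2c^2\big),
$$

so $T^1=\{1,3\}$. By symmetry $T^2=T^0$, and the two sets alternate forever. Lemma 14, applied as before, gives the result for every $s\ge3$. $\square$

Two questions remain open. The largest bound on $\delta_{3s}$ that guarantees recovery in $s$ iterations for all $s$ lies between $(\sqrt7-\sqrt3)/2$ and $9/17$, and we have not determined it. We also do not know whether the additive term in Theorem 8 can be chosen independently of $\varepsilon$.

## References

[1] T. Blumensath and M. E. Davies. Iterative thresholding for sparse approximations. *Journal of Fourier Analysis and Applications*, 14:629–654, 2008.

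[2] J.-L. Bouchot, S. Foucart, and P. Hitczenko. Hard thresholding pursuit algorithms: number of iterations. *Applied and Computational Harmonic Analysis*, 41(2):412–435, 2016.

[3] W. Dai and O. Milenkovic. Subspace pursuit for compressive sensing signal reconstruction. *IEEE Transactions on Information Theory*, 55(5):2230–2249, 2009.

[4] S. Foucart. Hard thresholding pursuit: an algorithm for compressive sensing. *SIAM Journal on Numerical Analysis*, 49(6):2543–2563, 2011.

[5] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[6] M. X. Goemans, S. Gupta, and P. Jaillet. Discrete Newton's algorithm for parametric submodular function minimization. In *Proc. Integer Programming and Combinatorial Optimization*, 2017.

[7] P. Jain, A. Tewari, and I. S. Dhillon. Orthogonal matching pursuit with replacement. arXiv:1106.2774, 2011.

[8] A. Maleki. Coherence analysis of iterative thresholding algorithms. In *Proc. 47th Annual Allerton Conference on Communication, Control, and Computing*, 236–243, 2009.

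[9] D. Needell and J. A. Tropp. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. *Applied and Computational Harmonic Analysis*, 26(3):301–321, 2009.

[10] T. Radzik. Newton's method for fractional combinatorial optimization. In *Proc. 33rd Annual Symposium on Foundations of Computer Science*, 1992.

[11] S. Satpathi and M. Chakraborty. On the number of iterations for convergence of CoSaMP and subspace pursuit algorithms. arXiv:1404.4927, 2014.

[12] J. Shen and P. Li. On the iteration complexity of support recovery via hard thresholding pursuit. In *Proc. International Conference on Machine Learning*, 2017.

[13] Y.-B. Zhao and Z.-Q. Luo. Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms. *Science China Mathematics*, 66(5):1123–1140, 2023.
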